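# Linear Demand Is as Hard as Smooth Demand: Minimax Regret of Censored Inventory Control with Adaptive Features and Off-Seasons

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition*:** A retailer stocks a nonperishable product for $T$ periods and observes only sales. Demand is bounded and equals an unknown function of $d$ features plus i.i.d. noise with an unknown law. We determine the minimax regret when the noise need not have a density and demand may vanish, as in an off-season. ***Academic/practical relevance*:** The feature-based guarantees that we know for carried-over stock assume that this stock keeps selling. We quantify what that assumption is worth. ***Methodology*:** The lower bound rests on the geometry of shallow cuts of convex sets. The matching algorithm runs a guarded gradient method below a slowly rising cap. ***Results*:** For each fixed $d$, the minimax cumulative regret is $\Theta(T^{(d+2)/(d+4)})$. This holds for all policies when features may react to the past, and for deterministic policies even when features are fixed in advance. The rate is the same for linear demand as for all demand functions with a bounded Lipschitz gradient. For linear demand, the regret falls to $O(\sqrt T)$ without censoring, and to $O(\sqrt T\log T)$ if features are fixed in advance and orders are randomized. ***Managerial implications*:** When leftovers can be stranded, knowing that demand is linear does not by itself improve the worst-case learning rate. With exogenous features, randomly timed test orders recover the benefit of the linear model.

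**Keywords:** Censored Demand, Feature Information, Minimax Regret, Curse of Dimensionality, Inventory

## 1 Introduction

Retailers use features because demand is not stationary. Seasons, promotions and reviews can make a product sell quickly in one month and not at all in the next. A decision maker (DM) who sees only sales must sometimes overstock to learn how large demand is. If the features then turn unfavorable, the surplus stays on the shelf. How fast can a DM learn the effect of features when any experiment may leave stock that does not sell?

We answer this question in the model of Ding, Huh and Rong (2024), without its conditions on the noise density and on the minimum mean demand. A linear model has only $d+1$ coefficients, so one might expect regret of order $\sqrt T$ with a constant that depends on $d$. We show that $d$ enters the exponent, unless the features are exogenous and the DM randomizes.

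### 1.1 Literature Review

Three research streams are relevant.

**Inventory learning without features:** Huh and Rusmevichientong (2009) obtained $O(\sqrt T)$ regret from censored data and controlled excess stock through a queue. Besbes and Muharremoglu (2013) and Lugosi et al. (2017) found newsvendor settings in which censoring has little effect on the regret rate. Hihat et al. (2023) allowed non-i.i.d. demand with carry-over. Pineci and Xu (2026) sharpened their bound to the tight $\tilde O(\sqrt{T/\mu})$, where $\mu$ is a lower bound on the probability of nonnegligible demand. These last results compare with a fixed stock level, or with a moving level at a price that grows with its path length. Features can make that path length linear in $T$.

**Models with features:** Ban and Rudin (2019) studied the offline newsvendor with observed demand. The closest work is Ding et al. (2024), who introduced the model used here and gave $O(\sqrt T)$ bounds for nonperishable stock. In the working-paper version, which we follow, both the noise density and the conditional mean demand are bounded away from zero. Han et al. (2026) added pricing, with i.i.d. features and a local lower bound on the density. Our hard instances lie outside the assumptions of these two papers, and we use none of their regret bounds.

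**Online learning with one-sided feedback:** In contextual search, a linear function is learned from threshold queries with total absolute error independent of $T$ (Paes Leme and Schneider, 2018). There an overshoot is paid for only once. Irreversible overshoot forces slow exploration in bandits with monotone actions (Chen, 2021). Random probing under one-sided feedback goes back to Helmbold et al. (2000).

### 1.2 Main Results and Contributions

Write $\gamma=(d+2)/(d+4)$. The table gives the minimax regret for bounded linear demand, fixed $d$, arbitrary i.i.d. noise and no minimum demand.

| Stock | Demand data | Features | Policies | Regret |
|---|---|---|---|---|
| perishable | censored | adaptive | all | $\Theta(\sqrt T)$ (known) |
| nonperishable | uncensored | adaptive | all | $\Theta(\sqrt T)$ |
| nonperishable | censored | adaptive | all | $\Theta(T^{\gamma})$ |
| nonperishable | censored | exogenous | deterministic | $\Theta(T^{\gamma})$ |
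| nonperishable | censored | exogenous | all | $\Omega(\sqrt T)$, $O(\sqrt T\log T)$ |

First, censoring and carry-over are each harmless alone, but together they produce a curse of dimensionality (Theorem 2). In the third and fourth rows, one feature already forces regret of order $T^{3/5}$, and $\log T$ features force order $T/\log T$.

Second, in those two rows linearity does not improve the rate. One deterministic algorithm attains $O(T^\gamma)$, with no logarithmic loss, for every demand function with a bounded Lipschitz gradient. The average regret $T^{-2/(d+4)}$ equals the classical rate for estimating a twice-differentiable function (Stone, 1982).

Third, we identify what removes the curse for linear demand. Observing lost sales does, and so does randomizing against exogenous features (Theorem 9). A known lower bound $\mu$ on mean demand turns the curse into an additive term: the minimax regret is then $\sqrt T+\min\{T,1/\mu\}^\gamma$ up to a logarithmic factor (Theorem 3).

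The algorithms are meant to establish these rates. They use the horizon $T$, and their running time is exponential in $d$.

### 1.3 Organization of the Paper

Section 2 gives the model and Section 3 the main algorithm. Section 4 proves the matching bounds. Section 5 treats uncensored demand and random probing, and Section 6 concludes. Supporting proofs are in the Appendix.

## 2 Problem Formulation

**Random Demand:** In period $t=1,\dots,T$, with $T\ge2$, the feature vector $x_t$ lies in the Euclidean unit ball $\mathbb X\subset\mathbb R^d$, $d\ge1$. Write $\bar x=(1,x)$. Demand is
$$D_t=f(x_t)+\delta_t .$$
We consider two classes of demand functions on $\mathbb X$:
$$\mathcal F_{\rm lin}=\{x\mapsto a+w\cdot x:\ \|w\|\le1\},\qquad \mathcal F_{\rm sm}=\{f:\ \|\nabla f\|\le1,\ \nabla f\text{ is 1-Lipschitz}\}.$$

**Assumptions:** Let $\mathcal H_t$ contain everything determined before $\delta_t$ is drawn, including $x_t$ and the order of period $t$.

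(a) The noise $\delta_t$ is independent of $\mathcal H_t$ and has a fixed distribution function $\Phi$.

(b) Under every policy, $0\le D_t\le1$ almost surely.

(c) Features are *adaptive*: $x_t$ may be any randomized function of past features, orders and demands. They are called *exogenous* if the sequence is fixed in advance.

An instance consists of $f$, $\Phi$ and the feature rule, none of which is known to the DM. It has *minimum mean demand* $\mu$ if $E[D_t\mid\mathcal H_t]\ge\mu$ always. Unless stated otherwise, $\mu=0$.

Both classes are closed under adding constants, so in the analysis we take the essential infimum of $\delta_t$ to be zero. Then (a) and (b) give
$$0\le\delta_t\le1,\qquad 0\le f(x_t)\le1,\qquad -2\le f\le3\ \text{ on }\mathbb X. \tag{1}$$

**System Dynamics.** The initial stock is $u_1=0$, and each period proceeds as follows.

(i) The DM sees $x_t$ and raises the stock to a level $y_t\ge u_t$, possibly at random.

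(ii) The DM observes the sales $\min\{D_t,y_t\}$.

(iii) The cost $\Pi_t(y_t)=h(y_t-D_t)^++b(D_t-y_t)^+$ is incurred, where $h,b>0$.

(iv) The stock $u_{t+1}=(y_t-D_t)^+$ is carried over.

**Clairvoyant Optimal Policy and Objectives.** Let $\tau=b/(b+h)$, $\Phi^{-1}(p)=\min\{u:\Phi(u)\ge p\}$ and $q=\Phi^{-1}(\tau)$. Define
$$\Psi(r)=E[h(r-\delta)^++b(\delta-r)^+],\qquad \ell(r)=\Psi(r)-\Psi(q).$$
The function $\ell$ is convex and nonnegative, and $\ell(r)\le h(r-q)$ for $r\ge q$. The following is Proposition 1 of Ding et al. in our setting.

**Proposition 1.** *The levels $y_t^*=f(x_t)+q$ are feasible and optimal. Their expected total cost is $T\Psi(q)$ under every feature rule. The excess expected cost of any policy is*
$$\mathrm{Regret}_T=E\sum_{t=1}^T\ell\big(y_t-f(x_t)\big).$$

Let $R_T(\mathcal F)$ be the infimum over all policies of the worst regret over instances with $f\in\mathcal F$. Let $R^{\det}_T(\mathcal F)$ be the same quantity for deterministic policies and exogenous features. Constants $C,c>0$ depend only on $b,h$. Constants $C_d,c_d>0$ may also depend on $d$.

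## 3 Capped Gradient Algorithm

The capped gradient (CG) algorithm has two parts. A learner makes a *proposal* $\hat y_t$, and a *cap* $U_t\ge0$ limits how much of it is ordered.

The learner uses an accuracy $\epsilon\in[T^{-1/2},1]$ and a partition of $\mathbb X$ into $J\le(3/\sqrt\epsilon)^d$ cells such that
$$\text{on each cell, }\ |f(x)-\theta\cdot\bar x|\le\epsilon\ \text{ for some }\theta\in[-4,4]\times\mathbb X. \tag{2}$$
For linear $f$, one cell suffices.

Let $\Omega=[-5,5]\times\mathbb X$. Fix a finite set $\mathcal A$ of affine functions, called *guards*, that are at least $-6$ on $\mathbb X$ and have the following property:
$$\text{for each }\theta\in\Omega\text{ some }A\in\mathcal A\text{ has }\ \epsilon\le A(x)-\theta\cdot\bar x\le2\epsilon\ \text{ on }\mathbb X. \tag{3}$$
Taking $\epsilon/4$-nets of $[-5,5]$ and $\mathbb X$ and adding $3\epsilon/2$ gives $|\mathcal A|\le(41/\epsilon)^{d+1}$. Set
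$$\alpha=(1-\tau)/2,\qquad \eta=\alpha/4,\qquad \psi(u)=\min\{1,u^+/\epsilon\}.$$

**Algorithm 1: Capped Gradient Algorithm.**

*Initialization.* Each cell has its own vector $z=0\in\Omega$ and its own weights $W(A)=1/|\mathcal A|$.

*Main Step.* In period $t$, use the variables of the cell containing $x_t$.

1. Let $\hat y_t$ be the solution $y$ of
$$y+\sum_{A\in\mathcal A}W(A)\,\psi\big(y-A(x_t)\big)=z\cdot\bar x_t. \tag{4}$$
2. Set the *target* $v_t=\min\{\hat y_t,U_t\}$ and order up to $y_t=\max\{v_t,u_t\}$.
3. Call the period *blocked* if $v_t<\hat y_t$ and $D_t\ge v_t$. Put $g_t=0$ if it is blocked, and $g_t=\mathbf 1\{D_t<v_t\}-\tau$ otherwise.
4. Update
$$z\leftarrow \mathrm{Proj}_\Omega(z-\epsilon g_t\bar x_t),\qquad W(A)\leftarrow W(A)\big[1+\eta g_t\psi(\hat y_t-A(x_t))\big].$$

The weights stay positive, so the left side of (4) is continuous and strictly increasing. It equals $-6$ at $y=-6$ and is at least $6$ at $y=6$. Hence $\hat y_t$ is unique and lies in $[-6,6]$. Since $y_t\ge v_t$, sales reveal whether $D_t<v_t$. In a blocked period, $v_t=U_t\le D_t$.

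Without guards and cap, this is the feature-based adaptive algorithm of Ding et al. with a constant step size. A guard gains weight when proposals above it are followed by leftovers, and it then pulls later proposals down. Choosing a forecast through an equation such as (4) is an idea from defensive forecasting (Vovk et al., 2005).

**The envelope cap.** This cap has parameters $\Delta\in(0,1]$, $\chi\in\{0,1\}$ and an integer $k\ge1$. A *ceiling* is a function
$$P(x)=a+w\cdot x+\chi\|x\|^2,\qquad |a|\le10,\quad \|w\|\le3.$$
A blocked period $s$ *contradicts* $P$ if $P(x_s)<U_s$. A ceiling is *alive* in period $t$ if fewer than $k$ earlier periods contradict it. Set
$$U_t=\Big(\Delta+\min_{P\text{ alive}}P(x_t)\Big)^+. \tag{5}$$
The minimum is attained, because the alive ceilings form a compact set that contains $1+\chi\|x\|^2$.

We use two parameter settings.

- **Setting S** (smooth demand). Take $\epsilon=\Delta=T^{-2/(d+4)}$, $\chi=1$ and $k=d$. The cells are the Voronoi cells of a maximal $\sqrt\epsilon$-separated set $\xi_1,\dots,\xi_J\in\mathbb X$. Then $J\le(3/\sqrt\epsilon)^d$, and the tangent plane at $\xi_j$ verifies (2).
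- **Setting L** (linear demand with known $\mu\in(0,1/4]$). Take one cell, $\epsilon=T^{-1/2}$, $\chi=0$, $k=1$ and $\Delta=L^{-2/(d+4)}$, where $L=\min\{T,\mu^{-1}\log T\}$.

## 4 Convergence Rate of the CG Algorithm

This section shows that the CG algorithm has the optimal rate.

**Theorem 2.** *Under Assumptions (a)–(c), let $\mathcal F_{\rm lin}\subseteq\mathcal F\subseteq\mathcal F_{\rm sm}$, and let $R$ be either $R_T(\mathcal F)$ or $R_T^{\det}(\mathcal F)$. For all $d\ge1$ and $T\ge2$,*
$$\frac{\min\{b,h\}}{1250\,(d+2)}\;T^{\frac{d+2}{d+4}}\ \le\ R\ \le\ C_d\,T^{\frac{d+2}{d+4}}.$$
*The lower bound uses only noise-free linear demand. The upper bound is attained by the deterministic CG algorithm in Setting S, against adaptive features.*

If $d\ge\log T$, applying the lower bound in a subspace of dimension $\lceil\log T\rceil$ gives $R\ge cT/\log T$.

**Theorem 3.** *Restrict the instances to linear demand with a known minimum mean demand $\mu\in(0,1/4]$. Then both minimax regrets $R$ satisfy*
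$$c_d\Big(\sqrt T+\min\{T,\mu^{-1}\}^{\gamma}\Big)\le R\le C_d\Big(\sqrt T+\min\{T,\mu^{-1}\log T\}^{\gamma}\Big).$$

Sections 4.1 and 4.2 apply to any nonnegative $\mathcal H_t$-measurable caps. Section 4.3 analyzes the envelope cap, and Section 4.4 proves the lower bound.

### 4.1 Cost of the Targets

Let $B$ be the number of blocked periods, and put $e_t=v_t-f(x_t)$. Let $\sigma=\Phi^{-1}(1-\alpha)$. Then
$$\Pr(\delta\le\sigma)\ge\tau+\alpha,\qquad \Pr(\delta\ge\sigma)\ge\alpha. \tag{6}$$
Call period $t$ *high* if $e_t>\sigma+4\epsilon$. The first inequality in (6) will make high periods rare. The second will make the surplus from other periods clear quickly. Set
$$n=\big\lceil8\alpha^{-2}\log(3T^2J|\mathcal A|)\big\rceil\le Cd\log T,$$
and let $G$ be the event that every cell has at most $n$ high periods.

**Lemma 4.** *Under (2), Algorithm 1 has the following properties.*

*a.* $E\sum_t\ell(e_t)\le C(J/\epsilon+\epsilon T+E[B])$.

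*b.* $\Pr(G)\ge1-1/T$.

The proof is in the Appendix.

### 4.2 Cost of Carry-Over

A single high period could cost order $T$. No cap can rule this out with certainty, because a rare large noise value looks like strong demand. However, noise that is likely enough to mislead the cap is also likely enough to remove the resulting surplus. The next definition makes these two effects cancel.

Let $\lambda>0$ and $\Lambda\ge1$, and let $\kappa$ be a positive integer. A cap is *$(\lambda,\kappa,\Lambda)$-safe* if, for every $\rho\in[\sigma,1]$,
$$\Pr\big(G\text{ holds and }U_t>f(x_t)+\kappa\rho+\lambda\text{ for some }t\big)\le\Lambda\Pr(\delta>\rho). \tag{7}$$

**Proposition 5.** *Suppose that (2) holds, the cap is $(\lambda,\kappa,\Lambda)$-safe, and the minimum mean demand is $\mu\in[0,1]$. With $1/0=\infty$,*
$$\mathrm{Regret}_T\le C\Big[\frac J\epsilon+\epsilon T+E[B]+Jn\kappa\Lambda\log T+\lambda\min\Big\{T,\frac{Jn}{\mu}\Big\}\Big]. \tag{8}$$

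**Proof.** Put $r_t=y_t-f(x_t)\ge e_t$. If $r_t\le q$, then $\ell(r_t)\le\ell(e_t)$. If $q<r_t\le q+4\epsilon$, then $\ell(r_t)\le4h\epsilon$. By Lemma 4(a), it remains to treat periods with $r_t>q+4\epsilon$.

If $r_t>0$ and $y_t\ne v_t$, then $y_t=u_t>0$. In that case $t>1$ and $r_t=r_{t-1}-\delta_{t-1}-f(x_t)$, so $r_{t-1}>0$ as well. Going backward, we reach a last period $s\le t$ with $y_s=v_s$, which we call the *source* of $t$. It satisfies
$$r_t=e_s-\sum_{i=s}^{t-1}\big(\delta_i+f(x_{i+1})\big)\le e_s\le6. \tag{9}$$

*Sources that are not high.* Here $e_s\le\sigma+4\epsilon$ and $r_t>4\epsilon$, so $\delta_i<\sigma$ for $s\le i<t$. By (6), the expected number of such $t$ given $\mathcal H_s$ is at most $\sum_{j\ge0}(1-\alpha)^j=1/\alpha$. Each has $\ell(r_t)\le\ell(e_s)$. These periods therefore contribute at most $\alpha^{-1}E\sum_s\ell(e_s)$.

*High sources.* Each period with such a source costs at most $hr_t\le6h$. High periods after the first $Jn$ exist only outside $G$, so together they contribute at most $6h$.

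Fix $j\le Jn$ and let $s$ be the $j$-th high period. Put $Z=(e_s-\lambda)/\kappa$. Let $p_*$ be the probability that a fresh noise value is at least $Z$, with $p_*=1$ if there is no such period. If $t$ has source $s$ and $r_t>\lambda$, then (9) shows that fewer than $\kappa$ of $\delta_s,\dots,\delta_{t-1}$ are at least $Z$. Given $\mathcal H_s$, the expected number of these periods is thus at most $\kappa\min\{T,1/p_*\}$.

For $p\in(0,\alpha]$, let $\rho=\Phi^{-1}(1-p)\in[\sigma,1]$. Then $\Pr(\delta>\rho)\le p\le\Pr(\delta\ge\rho)$. The event $p_*<p$ forces $Z>\rho$, and hence $U_s\ge v_s>f(x_s)+\kappa\rho+\lambda$. By (7) and Lemma 4(b), $\Pr(p_*<p)\le\Lambda p+1/T$. Therefore
$$E\min\{T,1/p_*\}=\int_0^T\Pr(p_*<1/u)\,du\le\frac1\alpha+\Lambda\log T+1.$$
Summing over $j$ gives the fourth term of (8).

The remaining periods have $r_t\le\lambda$ and cost at most $h\lambda$ each. There are at most $T$ of them. If $\mu>0$, the summands in (9) dominate the i.i.d. variables $\delta_i+(\mu-E\delta)^+$, which lie in $[0,2]$ and have mean at least $\mu$. By Wald's identity, their sum reaches $6$ within $8/\mu$ periods in expectation. So each of the first $Jn$ high periods is the source of at most $8/\mu$ periods in expectation. This gives the last term. □

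### 4.3 The Envelope Cap and the Upper Bounds

We first count blocked periods. The proof groups them by position and slope together, as in the polytope approximations of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Lemma 6.** *For the envelope cap, $B\le107\,k\,9^d\,\Delta^{-(d+2)/2}$ on every sample path.*

**Proof.** For a blocked period $t$, let $P_t$ attain the minimum in (5), with coefficients $(a_t,w_t)$. Fix a $\sqrt\Delta$-net of the ball of radius $4$ with at most $(9/\sqrt\Delta)^d$ points. Let $o_t$ be a net point within $\sqrt\Delta$ of $x_t-w_t$, and put $H_t=a_t+w_t\cdot o_t+\frac12\|w_t\|^2$. Then $|H_t|\le26.5$, and for every $x$,
$$a_t+w_t\cdot x-\tfrac12\|x-o_t\|^2=H_t-\tfrac12\|x-w_t-o_t\|^2. \tag{10}$$
Cover $[-26.5,26.5]$ by at most $107/\Delta$ disjoint half-open intervals of length $\Delta/2$. Group the blocked periods by $o_t$ and by the interval that contains $H_t$.

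Suppose a group has more than $k$ periods, and let $t$ be its last one. Since $P_t$ is alive, some earlier period $s$ of the group does not contradict it. Thus $P_t(x_s)\ge U_s\ge P_s(x_s)+\Delta$. The quadratic terms cancel. Using (10) twice, with $o=o_s=o_t$, we get
$$H_t\ge a_t+w_t\cdot x_s-\tfrac12\|x_s-o\|^2\ge\Delta+H_s-\tfrac12\|x_s-w_s-o\|^2\ge H_s+\Delta/2.$$
This is impossible within one interval. Hence every group has at most $k$ periods. □

**Lemma 7.** *For $f\in\mathcal F_{\rm sm}$, the envelope cap in Setting S is $(7\epsilon,\,1,\,3\cdot9^dn/\sqrt\epsilon)$-safe. For $f\in\mathcal F_{\rm lin}$, the envelope cap in Setting L is $(4\epsilon+\Delta,\,1,\,n)$-safe.*

The proof is in the Appendix.

**Proof of the upper bounds in Theorems 2 and 3.** Insert Lemmas 6 and 7 into (8). In Setting S,
$$\mathrm{Regret}_T\le C_d\big[\epsilon^{-(d+2)/2}+\epsilon T+\epsilon^{-(d+1)/2}\log^3T\big].$$
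The first two terms equal $T^\gamma$. The third is at most $C_dT^\gamma$, because $\log^3T\le C_d\epsilon^{-1/2}$. In Setting L,
$$\mathrm{Regret}_T\le C_d\big[\sqrt T+\Delta^{-(d+2)/2}+\log^3T+(\epsilon+\Delta)L\big]\le C_d\big(\sqrt T+L^\gamma\big).$$
The algorithm is deterministic and the bounds allow adaptive features, so they apply to both minimax regrets. □

### 4.4 Lower Bound

We use a product that stays in season until the first time it fails to sell out.

Let $\Theta$ consist of the pairs $\theta=(a,w)$ with $a\in[1/8,1/4]$ and $w$ within distance $1/8$ of $(3/8,0,\dots,0)$. Let $\nu$ be the uniform probability measure on $\Theta$, and write $f_\theta(x)=a+w\cdot x$. Let $X_1,X_2,\dots$ be i.i.d. uniform on the ball $\{\|x\|\le1/4\}$. Since $1/4\le\|w\|\le1/2$, we have $0\le f_\theta(X_t)\le3/8$. The point $x^\theta=-aw/\|w\|^2$ lies in $\mathbb X$ and satisfies $f_\theta(x^\theta)=0$.

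All the following instances are noise-free, so regret equals expected cost.

- In the *reference instance*, $f\equiv1/2$ and $x_t=X_t$.
- In *instance $\theta$*, $f=f_\theta$. The features are $X_t$ up to and including the first period with leftover stock, and $x^\theta$ afterward.

The next lemma says that a cautious order tests very few values of $\theta$. Its change of variables is that of Minty (1962).

**Lemma 8.** *For every nonempty compact $K\subseteq\Theta$ and every $\Delta>0$,*
$$E\,\nu\Big\{\theta\in K:\ f_\theta(X_1)\le\min_{\theta'\in K}f_{\theta'}(X_1)+\Delta\Big\}\le\tfrac1{36}(288\Delta)^{(d+2)/2}.$$

**Proof.** Let $M$ be the compact set of triples $(a,w,x)$ with $(a,w)\in K$ and $\|x\|\le1/4$ that satisfy the inequality in braces at $x$. For fixed $(w,x)$, the admissible values of $a$ lie in an interval of length $\Delta$. This interval has probability at most $8\Delta$.

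Take two points $(\theta,x)$ and $(\theta',x')$ of $M$. Adding $f_\theta(x)\le f_{\theta'}(x)+\Delta$ and $f_{\theta'}(x')\le f_\theta(x')+\Delta$ gives
$$(w-w')\cdot(x-x')\le2\Delta .$$
If $w-x=w'-x'$, this reads $\|x-x'\|^2\le2\Delta$.

Now project $M$ onto $(w,x)$ and apply the volume-preserving map $(w,x)\mapsto(w-x,x)$. The first coordinate lies in a ball of radius $3/8$. For each of its values, the second coordinate lies in a ball of radius $\sqrt{2\Delta}$. Hence the projection has probability at most
$$\frac{(3/8)^d(2\Delta)^{d/2}}{(1/8)^d(1/4)^d}=(288\Delta)^{d/2}.$$
Multiplying by $8\Delta$ proves the lemma. □

**Proof of the lower bound in Theorem 2.** Fix a policy, possibly randomized. Set
$$\Delta=T^{-2/(d+4)}/288,\qquad m=\lceil T^\gamma/2\rceil .$$
Then $m\le T^\gamma$ and $T-m+1\ge T/2$.

Let $Y_t$ be the policy's levels in the reference instance, and define the compact convex sets
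$$K_t=\{\theta\in\Theta:\ f_\theta(X_s)\ge Y_s\text{ for all }s<t\}.$$
Run all instances with the same $X_t$ and the same policy randomness. If $\theta\in K_t$, the policy has seen the same features and sales in instance $\theta$ as in the reference instance, so it chooses $Y_t$ there too. If also $\theta\notin K_{t+1}$, it is left with the positive stock $Y_t-f_\theta(X_t)$, which never sells. The expected cost, averaged over $\theta\sim\nu$, is therefore at least
$$\frac{hT}{2}\,E\sum_{t=1}^m\int_{K_t\setminus K_{t+1}}\big(Y_t-f_\theta(X_t)\big)\,\nu(d\theta). \tag{11}$$

Suppose that $\max_{t\le m}Y_t\le3/8$ with probability at least $1/2$. Then the reference instance has regret at least $bm/16\ge bT^\gamma/32$, which suffices. Otherwise $K_{m+1}$ is empty with probability at least $1/2$, so
$$E\sum_{t=1}^m\nu(K_t\setminus K_{t+1})\ge\tfrac12 .$$

Call a period with $K_t\ne\emptyset$ *shallow* if $Y_t\le\min_{\theta\in K_t}f_\theta(X_t)+\Delta$, and *deep* otherwise. The set $K_t$ is independent of $X_t$. By Lemma 8, shallow periods contribute at most $mT^{-\gamma}/36\le1/36$ to the last sum. Deep periods therefore contribute at least $17/36$.

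In a deep period, the integrand in (11) is affine and nonnegative on the closure of the convex set $K_t\setminus K_{t+1}\subset\mathbb R^{d+1}$. Its maximum there exceeds $\Delta$. Shrinking this set toward a maximizer by the factor $1-u$ shows that the integrand is at least $u\Delta$ on a fraction $(1-u)^{d+1}$ of the set. Integrating over $u\in[0,1]$, the integral is at least $\nu(K_t\setminus K_{t+1})\,\Delta/(d+2)$. Thus (11) is at least
$$\frac{hT}2\cdot\frac{17}{36}\cdot\frac{\Delta}{d+2}\ge\frac{h\,T^\gamma}{1250\,(d+2)}.$$
This proves the bound on $R_T$.

Finally, suppose the policy is deterministic. Some instance and some realization of $(X_t)$ then have cost at least the stated bound. That run produces one fixed feature sequence. Presenting this sequence exogenously reproduces the run, which proves the bound on $R_T^{\det}$. □

The lower bound in Theorem 3 follows by adding rare noise to these instances. The details are in the Appendix.

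## 5 Random Probing Algorithm

### 5.1 Motivation

In the lower bound, the off-season starts immediately after the DM overstocks. An exogenous sequence can achieve this timing against a deterministic policy, but it cannot anticipate a random test order.

Random timing alone is not enough, since a large test order placed during a long off-season is still stranded. We therefore start with a tiny test order and double it only after it sells out. Each completed test yields one exact demand observation. For linear demand, $O(d\log T)$ such observations suffice to build a safe cap.

### 5.2 Random Probing Approach

Let $f\in\mathcal F_{\rm lin}$, and use one cell with $\epsilon=T^{-1/2}$. Maintain a set $S$ of *recorded* periods, whose demands are known exactly, and the matrix
$$V=\epsilon^2I+\sum_{s\in S}\bar x_s\bar x_s^\top.$$
Period $t$ is *novel* if $\bar x_t^\top V^{-1}\bar x_t>1$. Only novel periods will be recorded, so each record at least doubles $\det V$. The standard determinant argument (see Abbasi-Yadkori et al., 2011) then gives
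$$|S|\le n_0:=\lceil(d+1)\log_2(1+2T^2)\rceil .$$

Let $\tilde f_t$ be the ridge estimate $\bar x_t^\top V^{-1}\sum_{s\in S}\bar x_sD_s$, clipped to $[0,1]$. Let $N_t$ count the earlier periods that were blocked and not novel. The *regression cap* is
$$U_t=\begin{cases}0,&\text{if }t\text{ is novel},\\ \tilde f_t+\epsilon N_t,&\text{otherwise}.\end{cases}$$
With uncensored demand, we run Algorithm 1 with this cap and record every novel period. With censored demand, we obtain records as follows.

**Algorithm 2: Random Probing Algorithm.**

*Initialization.* Set $S=\emptyset$. No test is running.

*Main Step.* Compute $v_t$ and update the learner as in Algorithm 1, using the regression cap. Order up to $y_t=\max\{u_t,v_t,\beta_t\}$, where $\beta_t=0$ except in the following cases.

1. In a novel period with no test running, start a test with probability $\epsilon$.
2. In the $j$-th novel period of a test, counted from $j=0$, set $\beta_t=2^j\epsilon$. If $D_t<\beta_t$, record the period and end the test.

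**Theorem 9.** *Let $f\in\mathcal F_{\rm lin}$, and let Assumptions (a)–(c) hold.*

*a. Uncensored demand and adaptive features: Algorithm 1 with the regression cap satisfies*
$$\mathrm{Regret}_T\le C\big(\sqrt T+d^{5/2}\log^{7/2}T\big).$$

*b. Censored demand and exogenous features: Algorithm 2 satisfies*
$$\mathrm{Regret}_T\le C\big(d\sqrt T\log T+d^{5/2}\log^{7/2}T\big).$$

*In both cases every policy has worst-case regret at least $c\sqrt T$.*

The proof uses the next lemma. The lemma and the standard $c\sqrt T$ bound are proved in the Appendix.

**Lemma 10.** *In both cases the regression cap is $(11\epsilon,\ \lceil2\sqrt{n_0}\rceil+1,\ n+n_0)$-safe.*

**Proof of the upper bounds in Theorem 9.** A blocked period that is not novel has $\epsilon N_t\le U_t\le D_t\le1$. Hence $B\le\sqrt T+1+B'$, where $B'$ is the number of novel periods.

Let $y_t^0$ be the levels that the same targets $v_t$ would produce without the test orders. By Proposition 5 and Lemma 10, their regret is at most
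$$C\big(\sqrt T+E[B']+d^{5/2}\log^{7/2}T\big). \tag{12}$$
In part (a), $y_t=y_t^0$ and $B'\le n_0$, which proves the claim.

For part (b), divide time into at most $n_0+1$ *epochs*, each ending with a record or at time $T$. A test ends once its level exceeds $1$, if not earlier. It therefore uses at most $2+\log_2T$ novel periods, and its possible levels sum to at most $4$. It follows that
$$E[B']\le(n_0+1)(\sqrt T+2+\log_2T).$$

It remains to bound the cost of the test orders. Unrolling the dynamics gives
$$y_t=\max\Big\{y_t^0,\ \max_{s\le t}\big(\beta_s-D_s-\dots-D_{t-1}\big)\Big\}.$$
Hence
$$\Pi_t(y_t)-\Pi_t(y_t^0)\le h\max_{s\le t}\big(\beta_s-D_s-\dots-D_t\big)^+. \tag{13}$$

Because the features are exogenous, we may condition on all demands without changing the law of the policy's coin flips. Fix $t$ and an epoch, and condition also on the coin flips before that epoch. The periods $s_1<s_2<\cdots$ that would be novel while $S$ stays unchanged are then determined.

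Consider a level $\beta=2^j\epsilon$ with $j\ge1$. It can give a positive term in (13) at $s_i\le t$ only if
$$D_{s_{i-1}}\ge\beta/2\qquad\text{and}\qquad D_{s_i}+D_{s_i+1}+\dots+D_t<\beta .$$
At most two indices $i$ meet these conditions. Indeed, if $i<i'<i''$ all did, then $s_{i'-1}$ and $s_{i''-1}$ would be distinct periods in $[s_i,t]$ with total demand at least $\beta$. For each such index, the test must have started exactly in period $s_{i-j}$. This has probability at most $\epsilon$.

Summing over levels, one epoch contributes at most $8\epsilon$ to the expected maximum in (13). Terms with $j=0$ never exceed $\epsilon$. The test orders therefore cost at most $hT\epsilon\,(8n_0+9)$ in expectation. Adding (12) proves part (b). □

## 6 Conclusion

We determined the minimax regret of feature-based inventory control with censored, bounded demand and arbitrary i.i.d. noise, when leftover stock need not sell. For each fixed $d$, it is $\Theta(T^{(d+2)/(d+4)})$ against adaptive features, and also for deterministic policies against exogenous features. Linear and smooth demand share this rate. The cause is geometric: a DM who cannot afford a large overshoot can rule out only a thin slice of the possible coefficients in each period.

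For linear demand, a near-$\sqrt T$ rate returns if lost sales are observed, if mean demand has a known fixed positive lower bound, or if orders are randomized against exogenous features. We have not determined the sharp dependence of the constants on $d$, nor whether these rates can be attained in time polynomial in $d$.

## Appendix

We use the following fact, which follows from successive conditioning and a union bound.

**(F)** Suppose that $\mathcal H_t$ determines whether period $t$ is selected. Then the probability that at least $k$ of the first $m$ selected periods have $\delta_t>\rho$ is at most $(m\Pr(\delta>\rho))^k$.

**Proof of Proposition 1.** By Assumption (a), $E[\Pi_t(y_t)\mid\mathcal H_t]=\Psi(y_t-f(x_t))$, and $q$ minimizes $\Psi$. We have $y_1^*\ge0$. If $y_t=y_t^*$, then (1) gives $u_{t+1}=(q-\delta_t)^+\le q\le y_{t+1}^*$. So the levels $y_t^*$ are feasible and attain $\Psi(q)$ in every period. □

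**Proof of Lemma 4.** Fix a cell. All sums below run over the $T'$ periods whose features lie in it. Let $z_t$ be its vector at the start of period $t$.

By (4), the total weight changes in period $t$ by exactly $\eta g_t(z_t\cdot\bar x_t-\hat y_t)$. This is at most $12\eta\le3/2$ in absolute value. The total weight starts at $1$ and stays positive. Hence
$$\sum_AW(A)\le3T\ \text{ at all times},\qquad \sum_tg_t(\hat y_t-z_t\cdot\bar x_t)\le1/\eta. \tag{14}$$

*Part (a).* By (2), some $\theta\in\Omega$ satisfies $|\theta\cdot\bar x_t-y_t^*|\le\epsilon$ in all these periods. Projection does not increase distances, and $\|g_t\bar x_t\|^2\le2$. So, as in Zinkevich (2003),
$$\sum_tg_t(z_t-\theta)\cdot\bar x_t\le\frac{\|\theta\|^2}{2\epsilon}+\epsilon T'\le\frac{13}\epsilon+\epsilon T'.$$
Together with (14), this gives
$$\sum_tg_t(\hat y_t-y_t^*)\le\frac1\eta+\frac{13}\epsilon+2\epsilon T'.$$

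In an unblocked period, either $v_t=\hat y_t$ or $D_t<v_t<\hat y_t$. In both cases $\Pi_t(v_t)\le\Pi_t(\hat y_t)$, and $(b+h)g_t$ is a subgradient of $\Pi_t$ at $\hat y_t$. Thus
$$\Pi_t(v_t)-\Pi_t(y_t^*)\le(b+h)g_t(\hat y_t-y_t^*).$$
In a blocked period, $g_t=0$ and $0\le v_t\le D_t\le1$, so $\Pi_t(v_t)\le b$. Summing over periods and cells and taking expectations proves (a).

*Part (b).* By (2) and (3), some guard $A^*$ satisfies $f+\sigma\le A^*\le f+\sigma+3\epsilon$ on the cell. Put $\psi_t=\psi(\hat y_t-A^*(x_t))$. The reciprocal of $W(A^*)$ is multiplied in period $t$ by $Q_t=(1+\eta g_t\psi_t)^{-1}$.

Suppose $e_t\le\sigma$. If $v_t=\hat y_t$, then $\psi_t=0$. If $v_t<\hat y_t$, then $g_t\ge0$. Either way $Q_t\le1$.

Suppose $e_t>\sigma$, and put $\tilde g_t=\mathbf 1\{D_t<v_t\}-\tau$. We have $g_t\ge\tilde g_t$, and (6) gives $E[\tilde g_t\mid\mathcal H_t]\ge\alpha$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$,
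$$E[Q_t\mid\mathcal H_t]\le1-\eta\alpha\psi_t+2\eta^2\psi_t=1-\alpha^2\psi_t/8.$$

In a high period, $\psi_t=1$. So if $N$ is the running number of high periods in the cell, then $e^{\alpha^2N/8}/W(A^*)$ is a supermartingale with initial value $|\mathcal A|$. By (14), the final count satisfies $Ee^{\alpha^2N/8}\le3T|\mathcal A|$. Markov's inequality gives $\Pr(N>n)\le1/(JT)$. A union bound over the cells proves (b). □

**Proof of Lemma 7.** Fix $\rho\in[\sigma,1]$ and put $p=\Pr(\delta>\rho)$.

*Setting L.* The function $P^*=f+\rho+4\epsilon$ is a ceiling. While it is alive, $U_t\le f(x_t)+\rho+4\epsilon+\Delta$. A period $s$ that contradicts it satisfies $f(x_s)+\rho+4\epsilon<v_s\le D_s$. Such a period is high and has $\delta_s>\rho$. On $G$ it is among the first $n$ high periods. By (F), the event in (7) has probability at most $np$.

*Setting S.* For each center $\xi_j$ define
$$P^j(x)=f(\xi_j)+\nabla f(\xi_j)\cdot(x-\xi_j)+\|x-\xi_j\|^2+\rho+4\epsilon .$$
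Its linear coefficient has norm at most $3$, and by (1) its constant term lies in $[-3,10]$. So it is a ceiling. Taylor's inequality gives
$$\tfrac12\|x-\xi_j\|^2\le P^j(x)-f(x)-\rho-4\epsilon\le\tfrac32\|x-\xi_j\|^2.$$
While all the $P^j$ are alive, using the center nearest to $x_t$ yields
$$U_t\le f(x_t)+\rho+6.5\,\epsilon. \tag{15}$$
The event in (7) therefore requires some $P^j$ to stop being alive.

Consider one that does so first. Inequality (15) holds in each of the first $d$ periods $s$ that contradict it. Each of these periods thus satisfies
$$f(x_s)+\rho+4\epsilon+\tfrac12\|x_s-\xi_j\|^2<v_s\le\min\{D_s,\ f(x_s)+\rho+6.5\,\epsilon\}.$$
So $s$ is high, $\delta_s>\rho$, and $\|x_s-\xi_j\|<\sqrt{5\epsilon}$. The center of the cell containing $x_s$ is then within $4\sqrt\epsilon$ of $\xi_j$. By comparing volumes, there are at most $9^d$ such centers. On $G$, their cells have at most $9^dn$ high periods in total.

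Apply (F) to those periods and take a union bound over $j$. The event in (7) has probability at most
$$\min\{1,\ J(9^dnp)^d\}\le J^{1/d}\,9^dnp\le3\cdot9^dnp/\sqrt\epsilon .\qquad\square$$

**Proof of the lower bounds in Theorems 3 and 9.** We first give the standard two-point bound. Take constant features and $D_t\in\{1/2,1\}$, with $\Pr(D_t=1/2)=\tau\pm\zeta$ and $\zeta=c_0/\sqrt T$. Both instances have mean demand at least $1/2$.

On $[1/2,1]$, the two expected one-period costs have slopes $\pm(b+h)\zeta$. By convexity, the two one-period regrets sum to at least $(b+h)\zeta/2$ at every stock level. For small $c_0=c_0(\tau)$, Pinsker's inequality shows that the laws of the two demand sequences are within $1/2$ in total variation. The two total regrets therefore sum to at least $(b+h)\zeta T/4$. Every policy thus has worst-case regret at least $c\sqrt T$, even with uncensored demand.

For Theorem 3, add noise to the instances of Section 4.4: let $\delta_t=1/2$ with probability $2\mu$, and $\delta_t=0$ otherwise. Demand stays in $[0,1]$ and has conditional mean at least $\mu$. Put
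$$T_0=\min\{T,\lfloor1/(4\mu)\rfloor\}\ge\tfrac18\min\{T,1/\mu\}.$$
With probability at least $1/2$, the first $T_0$ noise values are all zero. Conditional on this event, the first $T_0$ periods form the noise-free problem.

The proof in Section 4.4 is valid for every horizon $T_0\ge1$. So for some instance, the expected cost of these periods is at least $c_dT_0^\gamma$. For a deterministic policy, that instance can be taken to have exogenous features, as before. The clairvoyant cost of these periods is at most $T_0\Psi(0)=b\mu T_0\le b/4$, and later periods add nonnegative regret. Hence $R\ge c_dT_0^\gamma-b/4$. Since also $R\ge c\sqrt T\ge c$, the term $b/4$ can be absorbed by reducing $c_d$. Averaging the two bounds proves the claim. □

**Proof of Lemma 10.** Fix $\rho\in[\sigma,1]$ and put $p=\Pr(\delta>\rho)$. In both cases of Theorem 9, a period $s$ is recorded exactly when $\delta_s$ is below an $\mathcal H_s$-measurable threshold, which may be infinite. A lower-tail event and an upper-tail event of one real variable are nonpositively correlated. Therefore
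$$\Pr(s\text{ is recorded},\ \delta_s>\rho\mid\mathcal H_s)\le p\,\Pr(s\text{ is recorded}\mid\mathcal H_s).$$
Summing over $s$, some recorded period has $\delta_s>\rho$ with probability at most $n_0p$. By (F), one of the first $n$ high periods has $\delta_s>\rho$ with probability at most $np$. Assume that neither occurs and that $G$ holds.

Write $f(x)=\theta\cdot\bar x$. Since $f(x_1)\in[0,1]$, we have $\|\theta\|\le3$. In a period that is not novel, the Cauchy–Schwarz inequality gives
$$|\tilde f_t-f(x_t)|\le\Big|\bar x_t^\top V^{-1}\Big(\sum_{s\in S}\bar x_s\delta_s-\epsilon^2\theta\Big)\Big|\le\Big(\sum_{s\in S}\delta_s^2\Big)^{1/2}+\epsilon\|\theta\|\le\Gamma,$$
where $\Gamma=\sqrt{n_0}\,\rho+3\epsilon$.

Every blocked period $s$ satisfies $U_s=v_s\le f(x_s)+\rho+4\epsilon$. If $s$ is not high, this follows from $\sigma\le\rho$. If $s$ is high, it follows from $v_s\le D_s$ and $\delta_s\le\rho$.

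So $\epsilon N_s\le\Gamma+\rho+4\epsilon$ in every period in which the counter increases. Hence $\epsilon N_t\le\Gamma+\rho+5\epsilon$ for all $t$. It follows that, in every period,
$$U_t\le f(x_t)+2\Gamma+\rho+5\epsilon=f(x_t)+(2\sqrt{n_0}+1)\rho+11\epsilon .$$
This proves (7) with the stated parameters. □
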